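# The Price of Independent Sampling in Hybrid Search Spaces with Strongly Concave Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much parallel speedup a blackbox optimizer gives up by sampling architectures and weights independently, as ES-ENAS does. We assume exact evaluations and an objective that is smooth and strongly concave in its $d$ weights, with a fixed condition number greater than one. We also assume that $d$ is at least logarithmic in the evaluation budget. Take any combinatorial search problem, and encode its integer scores in the architectures' optimal values at a sufficiently fine resolution $\varepsilon$. We prove that the resulting hybrid problem with $B$ workers takes, in the worst case, $\Theta(\log(1/\varepsilon))$ times as many rounds as the combinatorial problem with $s$ workers. For $B\ge d$, this effective number of workers is $B/d$ for unrestricted sampling, $\sqrt{B/d}$ for product distributions, and $1+\log(B/d)/\log(1/\varepsilon)$ for products with Gaussian weights. The lower bounds hold for every update rule. We also obtain tight bounds for mixtures of products, for linear Gaussian hypernetworks that are narrow relative to $d$, and for gradient oracles.

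## 1 Introduction and Related Work

A hybrid blackbox problem asks for the maximum of $f:\mathcal M\times\mathbb R^d\to\mathbb R$, where $m\in\mathcal M$ is an architecture and $\theta\in\mathbb R^d$ is a weight vector. ES-ENAS (Song et al., 2021), building on ENAS (Pham et al., 2018), sends each of $B$ workers an architecture drawn from a controller and an independent Gaussian perturbation of shared weights. Its authors motivate the method with a theorem for strongly concave functions of $\theta$ alone, in which the gain of batch hill-climbing grows only logarithmically with $B$. They leave hybrid spaces unanalyzed, and ask whether sampling $m$ and $\theta$ *dependently* could give better algorithms.

Later work suggests that it could. CatCMA (Hamano et al., 2024) also samples from a product. Akimoto et al. (2025) observe that it fails when the best weights depend strongly on the architecture, and their ICatCMA adds an affine map from architectures to weights. Ong et al. (2026) replace the product by a bilevel scheme. Kötzing and Sander (2026) prove that one sequential evolutionary algorithm needs exponential time from certain initial states, and determine the run time of a bilevel alternative. These results concern particular algorithms, so they leave open whether a better update rule would remove the difficulty.

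On the other hand, lower bounds that hold for all algorithms do not distinguish between sampling distributions. Basu et al. (2023) transfer continuous lower bounds to jointly convex mixed-integer problems. Dorn et al. (2026, Theorem 2.5) prove that one well-conditioned function requires $\Omega(d\log(1/\varepsilon))$ exact evaluations. That bound is the case $|\mathcal M|=B=1$ of our theorem, and we use nested perturbations as they do. We also use the truncated-oracle argument that is standard for parallel lower bounds (Balkanski and Singer, 2018; Diakonikolas and Guzmán, 2020).

We answer the question of Song et al. under their own concavity assumption, imposed on each architecture. **The form of the sampling distribution determines an effective number of workers**, and the same number applies to every combinatorial problem. To our knowledge, this is the first separation between dependent and independent sampling that holds for all update rules. There are two new ingredients. One is a sharp bound on how many architectures a single distribution can train at once. The other is a simulation that turns a hybrid optimizer into a combinatorial optimizer with fewer rounds.

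## 2 Sampling Model and Method

**Preliminaries.** Fix $\kappa>1$. All implied constants depend only on $\kappa$. Logarithms are natural, and $\log_+x=\max(0,\log x)$.

A *combinatorial problem* is a nonempty family $\mathcal G$ of score functions $g:\mathcal M\to\{0,\dots,H\}$, where $\mathcal M$ is finite and $H\ge1$. Consider randomized algorithms that evaluate $g$ at up to $s$ points per round, for an integer $s\ge1$. Let $Q(s)$ be the fewest rounds in which such an algorithm evaluates a maximizer with probability at least $2/3$, for every $g\in\mathcal G$. For real $s$, set $Q(s)=Q(\lfloor s\rfloor)$ if $s\ge1$ and $Q(s)=Q(1)/s$ if $0<s<1$.

The *hybrid problem* $\mathcal F(\mathcal G,\varepsilon)$ consists of all $f$ such that:

- each $f(m,\cdot)$ is $1$-strongly concave and $\kappa$-smooth, with its maximizer in the unit ball;
- for some $g\in\mathcal G$, we have $\max_\theta f(m,\theta)=2\varepsilon g(m)$ for every $m$.

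An algorithm solves it if, for every such $f$, it outputs a point within $\varepsilon$ of the maximum value with probability at least $2/3$. Thus $\varepsilon$ is the accuracy needed to tell architectures apart.

The *value oracle* returns $f(m,\theta)$ exactly. The *gradient oracle* also returns $\nabla_\theta f(m,\theta)$. We put

$$b=B/d\ \text{ for the value oracle},\qquad b=B\ \text{ for the gradient oracle}.$$

**Search distributions.** In each round, the algorithm uses its whole history, including its past random bits, to choose a law for a batch of $B$ queries. It then draws the batch with fresh randomness. The average of the $B$ marginal laws is the round's *search distribution*. Workers may be correlated, which allows antithetic sampling.

We compare three classes of search distributions.

- $\mathsf{All}$ contains every distribution on $\mathcal M\times\mathbb R^d$.
- $\mathsf{Prod}_k$ contains the mixtures of at most $k$ products $p\otimes q$, with $p$ and $q$ arbitrary.
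- $\mathsf{Gauss}_k$ contains the laws of $(m,\Xi v)$. Here $(m,v)\in\mathcal M\times\mathbb R^k$ has any law, and $\Xi$ is an independent $d\times k$ matrix with jointly Gaussian entries of any mean and covariance.

The last class describes linear hypernetworks with $k$ features. Taking $v$ one-hot shows that it includes mixtures of $k$ products with Gaussian weights. ES-ENAS with any controller, its CMA-ES variant, and CatCMA lie in $\mathsf{Prod}_1\cap\mathsf{Gauss}_1$. Affine ICatCMA on $n$ bits lies in $\mathsf{Gauss}_{n+1}$.

Let $T_{\mathcal P}$ be the fewest rounds needed to solve $\mathcal F(\mathcal G,\varepsilon)$ by an algorithm whose search distributions lie in $\mathcal P$, whatever answers it receives.

### 2.1 Algorithm

Our upper bounds come from the nested scheme in Algorithm 1.

> **Algorithm 1.** *Data:* a combinatorial controller, a capacity $s'$, and a step count $I$.
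>
> In each round of the controller, split its proposals into sets of at most $s'$ distinct architectures. For each set:
>
> 1. Initialize $x_m=0$ for every $m$ in the set.
> 2. Repeat $I$ times: probe all pairs $(m,x_m)$ in parallel, and set $x_m\leftarrow x_m+\widehat\nabla_m/\kappa$.
> 3. Probe once more, and report the scores to the controller.
>
> Return the best point evaluated.

#### 2.1.1 Updating the Weights

A *probe* of $(m,x)$ picks a center $y$ near $x$ and evaluates $f(m,y+hz_i)$ for independent $z_0,\dots,z_d\sim\mathcal N(0,I_d)$. The estimate $\widehat\nabla_m$ is the slope of the affine function through these values. With the gradient oracle, a probe is a single query at $y$. The capacity $s'$ is the number of probes that we fit into one admissible search distribution.

#### 2.1.2 Updating the Controller

After $I=O(\log(1/\varepsilon))$ steps, the last probe gives a value within $\varepsilon/2$ of $2\varepsilon g(m)$, with high probability. Rounding recovers $g(m)$. We may therefore use an optimal algorithm for $\mathcal G$ as the controller.

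## 3 Curse of Independent Sampling

One might hope to beat Algorithm 1 by sharing weights, adapting a covariance, or reusing evaluations across architectures. In the worst case, these ideas save at most a constant factor. The full proof is in Appendix A.

**Theorem 1.** *For every $\kappa>1$ there are $\varepsilon_0,C>0$ with the following property. Let $\mathcal G$ be any combinatorial problem, and suppose that*

$$0<\varepsilon\le\varepsilon_0/H^2,\qquad d\ge C\log\big(B\,Q(1)\log(1/\varepsilon)\big).$$

*For $\mathsf{Gauss}_k$, suppose also that $d\ge Ck\log(2B)$. Then, for either oracle,*

$$T_{\mathcal P}=\Theta\big(\log(1/\varepsilon)\cdot Q(s_{\mathcal P})\big),$$

*where $s_{\mathcal P}$ is given by the following table.*

| Class $\mathcal P$ | Effective workers $s_{\mathcal P}$ |
|---|---|
| $\mathsf{All}$ | $b$ |
| $\mathsf{Prod}_k$ | $\min\{b,\ \sqrt{kb}\}$ |
| $\mathsf{Gauss}_k$ | $\min\left\{b,\ k\left(1+\dfrac{\log_+(b/k)}{\log(1/\varepsilon)}\right)\right\}$ |

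*The upper bound in the last row uses only mixtures of $k$ products with Gaussian weights.*

The assumptions allow $B$ to be exponential in $d$ when $k$ is fixed, and they do not restrict $|\mathcal M|$.

For the value oracle, independence costs at most a constant factor while $B\le d$. Beyond that point the classes separate. With $k=1$ and within the theorem's range, reaching $K$ effective workers takes

$$B=Kd,\qquad B=K^2d,\qquad B=d\,(1/\varepsilon)^{K-1}$$

workers, respectively. In particular, **the logarithmic return on workers that Song et al. establish for mutation reappears for ES-ENAS on hybrid spaces once $B$ exceeds $d$.**

The square root has a simple source. In our hard objectives, a query helps to train $m$ only if its weights lie in a small ball that belongs to $m$. A product spread over $s$ architectures and their $s$ balls gives each architecture $B/s^2$ useful queries. A step of progress needs about $d$ of them, so $s\approx\sqrt{B/d}$. A Gaussian is further limited because it cannot put much mass on many small balls in general position.

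## 4 Example Search Spaces

We apply Theorem 1 to three questions:

1. How far apart are the classes when choosing among $K$ architectures?
2. How much can dependent sampling help on any objective?
3. Does the loss persist on a large space with helpful structure?

### 4.1 Choosing Among $K$ Architectures

Let $|\mathcal M|=K$, and let $\mathcal G$ consist of the indicators of single points. Then $H=1$ and $Q(s)=\Theta(1+K/s)$. Substitution gives the following.

**Corollary 2.** *Use the value oracle with $B=Kd$. Under the assumptions of Theorem 1,*

$$T_{\mathsf{All}}=\Theta\Big(\log\frac1\varepsilon\Big),\qquad T_{\mathsf{Prod}_1}=\Theta\Big(\sqrt K\log\frac1\varepsilon\Big),\qquad T_{\mathsf{Gauss}_1}=\Theta\Big(\frac{K\log^2(1/\varepsilon)}{\log(K/\varepsilon)}\Big).$$

The separation already holds at constant accuracy, and for any fixed condition number greater than one.

### 4.2 The Largest Possible Gain

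**Corollary 3.** *Every $T$-round algorithm can be simulated, on every objective, in $O(\sqrt B\,T)$ rounds of $\mathsf{Prod}_1$ sampling. For all large $B$, there are hybrid problems that force a slowdown of $\Omega(\sqrt B)$ with the gradient oracle and of $\Omega(\sqrt{B/\log B})$ with the value oracle.*

*Proof.* Draw the original algorithm's batch and split it into $O(\sqrt B)$ groups of at most $\lfloor\sqrt B\rfloor$ pairs $(m_i,\theta_i)$. For each group, evaluate the full grid of pairs $(m_i,\theta_j)$ in one round. Spare workers sample uniformly from the grid, so the search distribution is a product.

For the lower bounds, use the problem of Section 4.1 with $K=B$, $\varepsilon=\varepsilon_0$, and $d$ a sufficiently large multiple of $\log B$. Theorem 1 gives $T_{\mathsf{Prod}_1}/T_{\mathsf{All}}=\Theta(\sqrt b)$. ∎

### 4.3 A Large Structured Space

Let $\mathcal M=\{0,1\}^n$ with $n\ge2$. Let $\mathcal G$ be the OneMax family, in which $g(m)$ counts the agreements between $m$ and a hidden string. Erdős and Rényi (1963) show that $O(n/\log n)$ nonadaptive evaluations determine the string. Each answer has at most $n+1$ values, so $Q(1)=\Omega(n/\log n)$. Hence $Q(s)=\Theta(1+n/(s\log n))$, and under the assumptions of Theorem 1 with $H=n$,

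$$T_{\mathcal P}=\Theta\left(\log\frac1\varepsilon\cdot\Big(1+\frac{n}{s_{\mathcal P}\log n}\Big)\right).$$

With the value oracle and $B\asymp nd/\log n$, every product sampler is slower than the best dependent sampler by a factor $\Omega(\sqrt{n/\log n})$.

## 5 Conclusions, Limitations, and Broader Impact Statement

**Conclusion.** Under the assumptions of Theorem 1, the round complexity of hybrid optimization is a training cost multiplied by a combinatorial cost. The sampling distribution enters only through the effective number of workers. Independence can cost a factor of order $\sqrt B$, up to a factor $\sqrt{\log B}$ for the value oracle, and it never costs more.

**Limitations.** The results are worst-case and noiseless, and we do not determine the dependence on $\kappa$. Our hard architectures have unrelated optimal weights and close optimal values. Additional structure in real networks may make weight sharing more effective. The upper bound for $\mathsf{Gauss}_k$ uses correlated workers. With the value oracle, the other two upper bounds also hold for independent workers.

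**Broader Impact.** This work is theoretical. It suggests that once workers outnumber weights, extra hardware is better spent on separate weight vectors for competing architectures than on more perturbations of one shared vector.

# Appendix

## A Theory

Throughout, $s=s_{\mathcal P}$ and $\gamma=e^{-3}$. We take $\varepsilon_0$ sufficiently small and $C$ sufficiently large in terms of $\kappa$.

### A.1 Algorithm Guarantees

Set $\delta=\sqrt{\varepsilon/\kappa}$, $\xi=\delta/(8\kappa)$ and $I=\lceil\kappa\log(2/\delta)\rceil$. Every probe of $(m,x)$ will have a center $y$ with $\|y-x\|\le\xi$.

**Accuracy.** Let $Z$ be the matrix with rows $z_i-z_0$, which is almost surely invertible. Smoothness gives

$$\|\widehat\nabla_m-\nabla f(m,y)\|\le\kappa h\sqrt d\,\|Z^{-1}\|\max_i\|z_i\|^2 .$$

The law of the random factor depends only on $d$, and the number of probes is bounded in advance. We can therefore choose $h>0$ so that, with probability at least $0.99$, every probe satisfies

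$$\|\widehat\nabla_m-\nabla f(m,x)\|\le2\kappa\xi,\qquad\|y+hz_0-x\|\le2\xi .$$

For the gradient oracle, both inequalities hold with $h=0$.

The map $x\mapsto x+\nabla f(m,x)/\kappa$ is $(1-1/\kappa)$-Lipschitz and fixes the maximizer $\theta_m^*$. Each step therefore satisfies

$$\|x^+-\theta_m^*\|\le(1-1/\kappa)\|x-\theta_m^*\|+2\xi .$$

The distance stays at most $1$, so $\|x\|\le2$. (The algorithm stops if an iterate violates this bound.) After $I$ steps the distance is at most $e^{-I/\kappa}+2\kappa\xi\le3\delta/4$. The last probe evaluates a point within $\delta$ of $\theta_m^*$, whose value is within $\kappa\delta^2/2=\varepsilon/2$ of $2\varepsilon g(m)$.

**Scheduling.** First assume the gradient oracle, or the value oracle with $B\ge d+1$. Divide the workers into $b'$ blocks, each large enough for one probe. Here $b'=B$ or $b'=\lfloor B/(d+1)\rfloor$, respectively, so $b'\ge b/4$.

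Suppose that a law $P\in\mathcal P$ for $(m,y)$ gives mass at least $1/b'$ to each event

$$E_m=\{m\}\times\{y:\|y-x_m\|\le\xi\},$$

where $m$ ranges over the current set. These events are disjoint, so $b'P-\sum_mP(\cdot\mid E_m)$ is a nonnegative measure. Let one block draw from each $P(\cdot\mid E_m)$. Let any other blocks draw from the normalized remainder, and let leftover workers draw from $P$.

Each worker then adds its own perturbation $hz$. The search distribution is $P$ convolved with $\mathcal N(0,h^2I_d)$ in the weights. For each choice of $P$ below, this convolution remains in the class. Thus one round probes the whole set.

**Capacity.** We choose $P$ as follows.

- For $\mathsf{All}$, take the uniform law on up to $b'$ pairs $(m,x_m)$. This gives $s'=b'$.
- For $\mathsf{Prod}_k$, put $k'=\min(k,b')$ and $n=\lfloor\sqrt{b'/k'}\rfloor$. Form at most $k'$ groups of at most $n$ architectures. Pick a group uniformly, then independently pick one of its architectures and one of its iterates. Each $E_m$ has mass at least $1/(k'n^2)\ge1/b'$. This gives $s'=k'n\ge\sqrt{k'b'}/2$.
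- For $\mathsf{Gauss}_k$, a mixture of point masses gives $s'=\min(k,b')$. There is a second choice when $n=\lfloor\log(b'/k)/\log(240/\xi)\rfloor\ge1$. Form at most $k$ groups of at most $n$ architectures, noting that $n\le d$. Pick a group and one of its architectures uniformly. Draw $y\sim\mathcal N(0,\Pi/n)$, where $\Pi$ projects onto an $n$-dimensional subspace containing the group's iterates.

In the last construction, the $\xi$-ball around an iterate contains an $n$-dimensional cube of side $2\xi/\sqrt n$. On this cube the density is at least $(n/2\pi)^{n/2}e^{-9n/2}$. Hence

$$P(E_m)\ge\frac{(\xi/120)^n}{kn}\ge\frac{(\xi/240)^n}{k}\ge\frac1{b'},$$

which gives $s'=kn$. Taking the better of the two Gaussian constructions, we obtain $s'=\Omega(s)$ for every class.

A controller round with $\lfloor s\rfloor$ proposals therefore takes $O(I)$ rounds. In the remaining case, the value oracle with $B\le d$, we have $s=b\le1$. We then train one architecture at a time with $y=x_m$, using $\lceil(d+1)/B\rceil\le3/s$ rounds per probe.

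Running an optimal controller twice gives success probability at least $8/9-0.01>2/3$. This proves

$$T_{\mathcal P}=O\big(\log(1/\varepsilon)\,Q(s)\big).\tag{1}$$

**Independent workers.** Consider $\mathsf{All}$ or $\mathsf{Prod}_k$ with the value oracle and $B\ge d+1$. Each pair $(m,x_m)$ has mass at least $1/b'$ under $P$. Eight rounds of independent draws give $m$ a binomial number of points $x_m+hz$, with mean at least $8(d+1)$. By the Chernoff bound, there are fewer than $d+1$ with probability at most $e^{-d}$. A union bound over the $O(BQ(1)\log(1/\varepsilon))$ probes shows that (1) still holds. For $B\le d$, the workers were already independent.

### A.2 Hard Objectives

Put $\lambda=(\kappa+1)/2$ and $\zeta=(\kappa-1)/(\kappa+1)$. Fix a smooth radial cutoff $\chi$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$, using the same radial profile in every dimension. For a unit vector $u$, define

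$$\psi_u(x)=\chi(x)\big(\eta^2/2-\eta\langle u,x\rangle\big).$$

Choose $\eta\in(0,1/8]$, depending only on $\kappa$, so that $\|\nabla^2\psi_u\|\le\zeta$ and $\eta\|\nabla^2\chi\|\le\zeta$ everywhere in operator norm.

Let $\rho=\eta\gamma^6$, and let $L$ be the largest integer with $\eta\rho^{6L}\ge2\varepsilon H$. Since $\varepsilon H\le\sqrt{\varepsilon_0\varepsilon}$, we have $L\ge1$ and $L=\Theta(\log(1/\varepsilon))$. Set

$$r_0=1,\qquad r_j=\rho^{L+j-1}\quad(1\le j\le2L+1).$$

For each architecture $m$, independently draw uniform unit vectors $u_0,\dots,u_{2L}$. We omit $m$ from the notation where possible. Put $c_0=0$ and $c_{j+1}=c_j+\eta r_ju_j$, and let $D_{m,j}$ be the open ball with center $c_j$ and radius $r_j$. Given $g\in\mathcal G$, define

$$\tau_j(\theta)=r_j^2\,\psi_{u_j}\Big(\frac{\theta-c_j}{r_j}\Big)\quad(0\le j\le2L),\qquad\tau_{2L+1}(\theta)=-\frac{2\varepsilon g(m)}{\lambda}\,\chi\Big(\frac{\theta-c_{2L+1}}{r_{2L+1}}\Big),$$

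$$f_j(m,\theta)=-\lambda\Big(\frac{\|\theta\|^2}2+\sum_{i=0}^j\tau_i(\theta)\Big),\qquad f=f_{2L+1}.$$

**Lemma 4.** *For every choice of the unit vectors:*

1. *$f\in\mathcal F(\mathcal G,\varepsilon)$.*
2. *For $j\le2L$, the values and gradients of $f(m,\cdot)$ and $f_j(m,\cdot)$ agree outside $D_{m,j+1}$.*
3. *If $(m,\theta)$ is $\varepsilon$-optimal, then $m$ maximizes $g$ and $\theta\in D_{m,2L+1}$.*

*Proof.* The ball $D_{m,j+1}$ lies within distance $r_j/2$ of $c_j$. The balls are therefore nested. Since $\tau_i$ and its gradient vanish outside $D_{m,i}$, part 2 follows.

For $j\le2L$ and $\|\theta-c_j\|\le r_j/2$,

$$\tau_j(\theta)=\tfrac12\|\theta-c_{j+1}\|^2-\tfrac12\|\theta-c_j\|^2,$$

which is affine. So the Hessian of each term, including the last, is nonzero only in the shell $r_j/2<\|\theta-c_j\|<r_j$. These shells are disjoint. Each Hessian has norm at most $\zeta$, where for the last term we use $2\varepsilon H\le\eta r_{2L+1}^2$. Thus the eigenvalues of $-\nabla^2f$ lie between $\lambda(1-\zeta)=1$ and $\lambda(1+\zeta)=\kappa$.

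Near $c_{2L+1}$ the sum telescopes to

$$f(m,\theta)=2\varepsilon g(m)-\tfrac\lambda2\|\theta-c_{2L+1}\|^2,$$

which proves part 1. Strong concavity then gives $f(m,\theta)\le2\varepsilon g(m)-\frac12\|\theta-c_{2L+1}\|^2$ everywhere. Scores are integers and $2\varepsilon<r_{2L+1}^2$, so part 3 follows. ∎

We write $a_m$ for the vector $u_0$ of architecture $m$, and $D_m=D_{m,1}$. After scaling by $1/\eta$, the ball $D_m$ has center $a_m$ and radius

$$r=\rho^L/\eta\le\gamma^{6L}.\tag{2}$$

### A.3 Random Directions

**Lemma 5.** *Let $u$ be a uniform unit vector. Choose at most $d/2$ vectors sequentially, each as a function of independent randomness and the inner products of $u$ with the earlier ones. If $V$ is their span, then $\Pr[\operatorname{dist}(u,V)\le\gamma]\le e^{-d}$.*

*Proof.* By orthonormalizing and adding vectors if necessary, we may assume that there are exactly $a=\lfloor d/2\rfloor$ orthonormal vectors. Given the first $i$ answers, the component of $u$ orthogonal to the first $i$ vectors is uniform on a sphere whose radius is determined by those answers. By induction, the answers have the same joint law as for fixed orthonormal vectors. We may therefore take $V$ fixed.

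Write $u$ as a normalized Gaussian. The event becomes $X-(\gamma^{-2}-1)Y\ge0$, where $X$ and $Y$ are independent chi-squared variables with $a$ and $d-a$ degrees of freedom. Its probability is at most

$$\mathbb E\,e^{(X-(\gamma^{-2}-1)Y)/4}=2^{a/2}\Big(\frac2{1+\gamma^{-2}}\Big)^{(d-a)/2}\le(2\gamma)^{d/2}\le e^{-d}.\qquad∎$$

Call a finite family of unit vectors *spread* if, for every $1\le i\le d/2$, the span of any $i$ members has fewer than $i$ other members within distance $\gamma$. Subfamilies of a spread family are spread.

**Lemma 6.**

1. *If $N^2e^{-d}\le1/2$, then $N$ independent uniform unit vectors are spread with probability at least $1-2N^2e^{-d}$.*
2. *Let $1\le n\le d/4$ be an integer and let $V$ be a subspace of dimension at most $n$. Fewer than $4n$ members of a spread family lie within distance $2\gamma^3$ of $V$.*

*Proof.* For part 1, apply Lemma 5 and take a union bound over pairs of disjoint $i$-element sets. The failure probability is at most $\sum_{i\ge1}N^{2i}e^{-di}\le2N^2e^{-d}$.

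For part 2, suppose that $4n$ such members exist. Greedily choose $2n$ of them, each at distance more than $\gamma$ from the span of the earlier ones. This is possible because at most $2i-1$ members are excluded after $i\ge1$ choices. The matrix $A$ with these columns has $\det(A^\top A)\ge\gamma^{4n}$.

The $n$ largest eigenvalues of $A^\top A$ sum to at most $2n$. Projecting the columns onto $V$ gives a matrix of rank at most $n$. By the Eckart–Young theorem, the other $n$ eigenvalues therefore sum to at most $2n(2\gamma^3)^2$. The arithmetic–geometric mean inequality yields

$$\det(A^\top A)\le2^n(8\gamma^6)^n<\gamma^{4n},$$

a contradiction. ∎

### A.4 Sampling Guarantees

We first show that the points which a Gaussian hypernetwork hits with appreciable probability lie near one low-dimensional subspace.

**Lemma 7.** *Let $\Xi$ be a Gaussian $d\times k$ matrix, let $\Lambda\ge1$, and let $0<r<1$. Let $S$ be a finite set of unit vectors. Suppose that each $a\in S$ has a vector $v_a\in\mathbb R^k$ with*

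$$\Pr[\|\Xi v_a-a\|\le r]\ge e^{-\Lambda}.$$

*Then there is a subspace of dimension at most $k+6k\Lambda/\log(1/r)$ that is within distance $r+\sqrt{2r}$ of every $a\in S$.*

*Proof.* Assume that $S$ is nonempty. Let $\Sigma_a$ be the covariance of $\Xi v_a$, and put $t=\Lambda/r^2$. Markov's inequality and the Gaussian integral give

$$e^{-\Lambda}\le e^{tr^2/2}\,\mathbb E\,e^{-t\|\Xi v_a-a\|^2/2}\le e^{\Lambda/2}\det(I_d+t\Sigma_a)^{-1/2}.$$

Hence

$$\log\det(I_d+t\Sigma_a)\le3\Lambda.\tag{3}$$

Next we choose a volumetric spanner (Hazan and Karnin, 2016), using an exchange argument as in Bhaskara et al. (2023). Work in the span of the vectors $v_a$. Choose $v_1,\dots,v_{2k}$ among them, allowing repeats, to maximize the determinant of $G=\sum_iv_iv_i^\top$. This maximum is positive.

Adding any $v_a$ multiplies the determinant by $1+v_a^\top G^{-1}v_a$. Call the resulting matrix $G'$. The $2k+1$ numbers $v^\top G'^{-1}v$, one for each of its vectors, sum to at most $k$. Removing the vector with the smallest number therefore multiplies the determinant by at least $1/2$. By maximality, $v_a^\top G^{-1}v_a\le1$. With $\alpha_i=v_i^\top G^{-1}v_a$, this gives

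$$v_a=\sum_i\alpha_iv_i,\qquad\sum_i\alpha_i^2\le1.\tag{4}$$

Let $\Sigma=\sum_{i=1}^{2k}\operatorname{Cov}(\Xi v_i)$. By (4) and Cauchy–Schwarz, $\Sigma_a\preceq\Sigma$ for every $a\in S$. For positive semidefinite $X$ and $Y$,

$$\det(I+X+Y)=\det(I+X)\det\big(I+Y^{1/2}(I+X)^{-1}Y^{1/2}\big)\le\det(I+X)\det(I+Y).$$

So (3) implies $\log\det(I_d+t\Sigma)\le6k\Lambda$. Each eigenvalue of $\Sigma$ above $r/\Lambda$ contributes more than $\log(1/r)$ to the left side. There are thus at most $6k\Lambda/\log(1/r)$ such eigenvalues.

Let $V$ be spanned by their eigenvectors and the columns of $\mathbb E\,\Xi$. Suppose that $a\in S$ has distance $\Delta>r$ from $V$. Choose a unit vector $w\perp V$ with $\langle w,a\rangle=\Delta$. The Gaussian $\langle w,\Xi v_a\rangle$ has mean zero and variance at most $r/\Lambda$. Therefore

$$e^{-\Lambda}\le\Pr[\langle w,\Xi v_a\rangle\ge\Delta-r]\le e^{-\Lambda(\Delta-r)^2/(2r)},$$

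and $\Delta\le r+\sqrt{2r}$. ∎

**Lemma 8.** *Let $\mathcal S\subseteq\mathcal M$, and suppose that $(a_m)_{m\in\mathcal S}$ is spread. Every $P\in\mathcal P$ satisfies*

$$\sum_{m\in\mathcal S}\min\big\{1,\ b\,P(\{m\}\times D_m)\big\}=O(s_{\mathcal P}).$$

*Proof.* The sum is always at most $b$, which settles $\mathsf{All}$.

For $\mathsf{Prod}_k$, write $P=\sum_iw_i\,p_i\otimes q_i$. The vectors $a_m$ are more than $\gamma$ apart, so the balls $D_m$ are disjoint by (2). Use $\min\{1,\sum_ix_i\}\le\sum_i\sqrt{x_i}$, followed by Cauchy–Schwarz twice. The sum is at most

$$\sum_i\sqrt{bw_i}\sum_{m\in\mathcal S}\sqrt{p_i(m)\,q_i(D_m)}\le\sum_i\sqrt{bw_i}\le\sqrt{kb}.$$

For $\mathsf{Gauss}_k$, put $\Lambda=1+\log_+(b/k)$ and $n=\lfloor k(1+\Lambda/L)\rfloor$. The extra assumption in Theorem 1 gives $n\le d/4$. Call $m\in\mathcal S$ *covered* if $\Pr[\Xi v\in D_m]\ge e^{-\Lambda}$ for some fixed $v$.

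Apply Lemma 7 to $\Xi/\eta$. By (2), we have $\log(1/r)\ge18L$ and $r+\sqrt{2r}\le2\gamma^3$. So the vectors $a_m$ of all covered architectures lie within $2\gamma^3$ of a subspace of dimension at most $n$. By Lemma 6, fewer than $4n$ architectures are covered.

Since $\Xi$ is independent of $(m,v)$, the uncovered architectures contribute at most $be^{-\Lambda}\le k$ in total. The sum is therefore at most

$$4n+k\le9k+4k\log_+(b/k)/L.\qquad∎$$

### A.5 Simulating a Hybrid Algorithm

Suppose that an algorithm solves $\mathcal F(\mathcal G,\varepsilon)$ in $T$ rounds, with search distributions in $\mathcal P$. We build a randomized algorithm for $\mathcal G$. It draws the vectors of Section A.2 itself and simulates the hybrid algorithm, evaluating $g$ only occasionally.

Put $\ell=\lfloor d/2\rfloor$ for the value oracle and $\ell=1$ for the gradient oracle, so that $B/\ell\le3b$. Each architecture has a *level* and a *counter*, both initially zero. A query $(m,\theta)$ is answered using $f_j$, where $j$ is the level of $m$ at the start of the round. The following rules update the levels and record which information is *exposed* to compute the answers.

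- **Level $0$.** If $m$ is queried, expose $u_0$ and move $m$ to level $1$.
- **Level $1\le j\le2L$.** Add to the counter the number of this round's queries in $\{m\}\times D_m$. If the counter is still below $\ell$, expose $\langle u_j,\theta-c_j\rangle$ for each of those queries. Otherwise, expose $u_j$, move $m$ to level $j+1$, and reset the counter to zero.
- **Level $2L+1$.** The level no longer changes, and answers use $g(m)$.

This information suffices. For $j\le2L$, the value $f_j(m,\theta)$ depends on $u_j$ only through $\langle u_j,\theta-c_j\rangle$. Outside $D_m$, both value and gradient equal those of $f_0$. With the gradient oracle, any query in $D_m$ exposes all of $u_j$.

At the end of each round whose index is a multiple of $L$, the simulator evaluates $g$ at all architectures of level greater than $L$ that it has not yet evaluated. Levels rise by at most one per round. An architecture that reaches level $2L+1$ in round $t$ thus had level greater than $L$ after round $t-L$. Since $\{t-L,\dots,t-1\}$ contains a multiple of $L$, **its score has been evaluated before it is needed.** The simulator uses at most $T/L$ batches of evaluations of $g$.

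Fix $g$. Treat the output as one further, unanswered query, and put $N=TB+1$. The vectors of an architecture are not used before it first appears. We may therefore equivalently draw $N$ independent tuples of vectors and assign them to architectures in order of first appearance. Let $\mathcal E$ be the event that the $N$ initial vectors $u_0$ are spread.

Call a query $(m,\theta)$ *lucky* if $m$ has level $j\le2L$ when the query is made and $\theta\in D_{m,j+1}$.

**Lemma 9.** *The probability that some query is lucky is at most $(2L+1)N^2e^{-d}$.*

*Proof.* Fix one of the $N$ tuples, a level $j\le2L$, and one of the $N$ query positions. Condition on the hybrid algorithm's random bits and on all vectors except the vector $u_j$ of this tuple. Until $u_j$ is exposed, the run depends on it only through at most $\ell-1$ adaptively chosen inner products.

Suppose that the query at the fixed position goes to this tuple's architecture at level $j$. Append its vector $\theta-c_j$ to those already measured, giving at most $\ell\le d/2$ vectors. If the query is lucky, then

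$$\Big\|u_j-\frac{\theta-c_j}{\eta r_j}\Big\|<\frac{r_{j+1}}{\eta r_j}\le\gamma,$$

so $u_j$ is within $\gamma$ of their span. Lemma 5 bounds the probability of this event by $e^{-d}$. A union bound finishes the proof. ∎

**Lemma 10.** *If $X$ is the number of evaluations of $g$, then $\mathbb E[X\mathbf 1_{\mathcal E}]\le C_1sT/L$, where $C_1$ depends only on $\kappa$.*

*Proof.* Let $\mathcal S_t$ be the set of architectures of positive level at the start of round $t$. For $m\in\mathcal S_t$, let $N_{m,t}$ count that round's queries in $\{m\}\times D_m$. To complete a level $j\ge1$, the sum of $\min\{1,N_{m,t}/\ell\}$ over the rounds spent at that level must reach $1$. Each evaluated architecture has completed at least $L$ such levels. Hence

$$LX\le\sum_{t=1}^T\sum_{m\in\mathcal S_t}\min\{1,N_{m,t}/\ell\}.$$

Condition on all the hidden vectors and on the history before round $t$. This determines $\mathcal E$, the set $\mathcal S_t$, and the search distribution $P_t$. The batch uses fresh randomness, so the conditional mean of $N_{m,t}$ is $B\,P_t(\{m\}\times D_m)$. By Jensen's inequality, the inner sum has conditional mean at most

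$$\sum_{m\in\mathcal S_t}\min\{1,\ 3b\,P_t(\{m\}\times D_m)\}.$$

On $\mathcal E$, this is $O(s)$ by Lemma 8. Summing over $t$ proves the claim. ∎

### A.6 Putting Things Together

It remains to prove $T=\Omega(L\,Q(s))$. Since $s\ge1/d$, we have $Q(s)\le d\,Q(1)$. We may therefore assume $T\le d\,Q(1)\log(1/\varepsilon)$, as otherwise the bound already holds. The dimension assumption then gives $N\le2d\,e^{d/C}$, $L\le e^{d/C}$ and $d\ge C$. For sufficiently large $C$,

$$(2L+3)N^2e^{-d}\le1/20.$$

By Lemmas 6 and 9, with probability at least $19/20$ the event $\mathcal E$ holds and no query is lucky.

If no query is lucky, Lemma 4(2) shows that the simulated run coincides with the true run on $f$ using the same random bits. By Lemma 4(1), the true run succeeds with probability at least $2/3$. By Lemma 4(3), a successful output $(m,\theta)$ has $m$ maximizing $g$ and $\theta\in D_{m,2L+1}$. If that output is not lucky, then $m$ has level $2L+1$, so the simulator has evaluated $g(m)$.

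Stop the simulator if it would exceed $10C_1sT/L$ evaluations of $g$. By Lemma 10 and Markov's inequality, the probability that this happens together with $\mathcal E$ is at most $1/10$. For every $g\in\mathcal G$, the stopped simulator therefore evaluates a maximizer with probability at least

$$\frac23-\frac1{20}-\frac1{10}>\frac12 .$$

Two independent runs raise this above $2/3$.

If $s\ge1$, split each of the simulator's batches into rounds of at most $\lfloor s\rfloor\ge s/2$ evaluations. One run takes at most $(1+20C_1)T/L$ rounds, so $Q(s)=O(T/L)$. If $s<1$, make the evaluations sequentially. Then $Q(1)\le20C_1sT/L$, and again $Q(s)=O(T/L)$.

In both cases,

$$T=\Omega\big(\log(1/\varepsilon)\,Q(s)\big).$$

Together with (1), this proves Theorem 1. ∎
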